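# An entropy proof of the Csörgő–Révész theorem on the quantile process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an i.i.d. sample from a continuous distribution function $F$ whose density $f$ is positive and differentiable where $0<F<1$, with $F(1-F)|f'|/f^2\le\gamma$ there. Csörgő and Révész bounded the almost sure distance between the normed quantile process and the uniform one. Their bounds hold away from the endpoints of $(0,1)$, and on all of $(0,1)$ if $f$ is nondecreasing in the left tail and nonincreasing in the right. We give a short proof whose only probabilistic tools are Doob's inequalities and the Borel–Cantelli lemma. It compares the distance directly with a relative entropy. The constants become smaller, and for $\gamma=1$ the rate on $(0,1)$ under the tail condition improves from $n^{-1/2}(\log\log n)^2$ to $n^{-1/2}\log\log n$.

## 1. Introduction

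Throughout, $X_1,X_2,\dots$ are independent random variables with a common continuous distribution function $F$. Put $a=\sup\{x:F(x)=0\}\ge-\infty$ and $b=\inf\{x:F(x)=1\}\le\infty$. We call $F$ *regular* if it is twice differentiable on $(a,b)$ and $f=F'>0$ there. We write $Q=F^{-1}$.

The variables $U_i=F(X_i)$ are uniform on $(0,1)$. Let $E_n$ be the empirical distribution function of $U_1,\dots,U_n$. In terms of the order statistics of the two samples, set
$$
Q_n(y)=X_{k:n},\qquad V_n(y)=U_{k:n}\qquad\text{for }\ \frac{k-1}{n}<y\le\frac kn .
$$
The general and the uniform quantile processes are
$$
q_n(y)=n^{1/2}(Q_n(y)-Q(y)),\qquad u_n(y)=n^{1/2}(V_n(y)-y),\qquad 0<y<1.
$$
We also write
$$
\Delta_n(y)=f(Q(y))\,q_n(y)-u_n(y),\qquad L_n=\log\log n,\qquad \delta_n=25L_n/n .
$$

The main result of Csörgő and Révész (1978), from which they deduce their limit theorems for $q_n$, is a bound for $\Delta_n$.

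**Theorem A** (Csörgő and Révész (1978), Theorem 3). *Let $F$ be regular, and suppose that for some $\gamma>0$*
$$
F(x)(1-F(x))\,\frac{|f'(x)|}{f^2(x)}\le\gamma,\qquad a<x<b. \tag{1.1}
$$
*Then, with $K=40\gamma10^\gamma$,*
$$
\limsup_{n\to\infty}\frac{n^{1/2}}{L_n}\sup_{\delta_n\le y\le1-\delta_n}|\Delta_n(y)|\le K\quad\text{a.s.}
$$
*Suppose further that*
$$
f\ \text{is nondecreasing on some }(a,a')\ \text{and nonincreasing on some }(b',b), \tag{1.2}
$$
*where $a',b'\in(a,b)$. Then $\limsup_n n^{1/2}r_n^{-1}\sup_{0<y<1}|\Delta_n(y)|\le C$ a.s., with $r_n$ and $C$ as follows and $\varepsilon>0$ arbitrary.*

| | $r_n$ | $C$ |
|---|---|---|
| $\gamma<1$ | $L_n$ | $2\max\{45,\ 25\cdot2^\gamma/(1-\gamma)\}+K$ |
| $\gamma=1$ | $L_n^2$ | $102$ |
| $\gamma>1$ | $L_n^\gamma(\log n)^{(1+\varepsilon)(\gamma-1)}$ | $2\max\{45,\ 50^\gamma/(\gamma-1)\}$ |

The original proof starts from Csáki's (1977) law of the iterated logarithm for the standardized empirical process, a substantial theorem in itself. That law is inverted to bound $u_n^2(y)/(y(1-y))$ on $[\delta_n,1-\delta_n]$, and the bound is inserted into a Taylor expansion of $Q$. The two end intervals then need another estimate, with a different integral for each of the three ranges of $\gamma$. To my knowledge the later accounts, such as Csörgő and Révész (1981) and Shorack and Wellner (1986, Chapter 18), keep this plan.

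Here we replace the standardized square by the Poisson relative entropy
$$
H(y,u)=y\log\frac yu-y+u=u\,h(y/u),\qquad h(s)=s\log s-s+1,\quad h(0)=1.
$$
The choice is suggested by the example $F(x)=e^x$, $x\le0$, for which $\Delta_n(y)=-n^{1/2}H(y,V_n(y))$ exactly. It simplifies the proof in three ways.

First, $H$ is the exponent in Chernoff's bound, so it can be estimated directly and Csáki's theorem is not needed. Second, the estimate passes from $E_n$ to $V_n$ by convexity alone, and it holds on all of $(0,1)$. Third, a single deterministic inequality bounds $\Delta_n$ in terms of $H$, replacing both the Taylor expansion and the three tail integrals.

Section 2 contains the estimate for $H$. Section 3 proves a strengthened form of Theorem A. Section 4 records the Gaussian approximations of $q_n$ that follow from it.

**Remark 1.** Several ingredients come from earlier work, although all are proved below.

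- Lemma 1 for a fixed sample size is due to Wellner (1978). Applying Doob's inequalities in one parameter after the other is the device of Cairoli (1970).
- The supremum of the binomial relative entropy of $E_n(t)$ and $t$ is the statistic of Berk and Jones (1979). Dümbgen and Wellner (2014) treat it, and its analogue for order statistics, by exponential bounds on blocks. Their limit theorems in distribution are the closest relatives of Theorem 1 that I know.
- From Csörgő and Révész (1978) I keep the integrated form (3.6) of condition (1.1), the use of the bound (2.2) on $U_{1:n}$, and the way in which (1.2) is applied.

I know of no earlier source for the comparison in Lemma 2, or for the improved rate at $\gamma=1$.

## 2. An iterated logarithm bound for the entropy of the uniform quantiles

Put $\eta_n=\sup_{0<y<1}H(y,V_n(y))$.

**Theorem 1.** *For independent uniform $(0,1)$ variables $U_1,U_2,\dots$ we have*
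$$
\limsup_{n\to\infty}\ n\eta_n/L_n\le2\quad\text{a.s.}
$$

The proof rests on one maximal inequality.

**Lemma 1.** *For every integer $N\ge1$, every $0<\tau\le1$ and every $x>0$,*
$$
P\Big\{\sup_{n\ge N}\ \sup_{\tau\le t\le1}h\big(E_n(t)/t\big)>x\Big\}\le8e^{-N\tau x}.
$$

**Proof of Lemma 1.** The ratio $E_n(t)/t$ is a reverse martingale in each variable. In $n$, this holds because symmetry gives $E_n(t)=P\{U_1\le t\mid\mathcal G_n\}$, where $\mathcal G_n=\sigma(E_n,E_{n+1},\dots)$. In $t$, it holds because, given $E_n$ on $[t,1]$, the $nE_n(t)$ observations in $[0,t]$ are uniformly distributed there.

Fix $\theta>0$ and consider the bounded variables
$$
Y_n=\sup_{\tau\le t\le1}\theta^{\,N\tau E_n(t)/t},\qquad n\ge N.
$$
By right continuity the supremum may be taken over a fixed countable set. Since $s\mapsto\theta^{N\tau s}$ is convex, $(Y_n,\mathcal G_n)$ is a reverse submartingale. Doob's $L^2$ inequality in $t$, applied to the positive reverse submartingale $\theta^{N\tau E_N(t)/(2t)}$, gives
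$$
\mathbb E Y_N\le4\,\mathbb E\,\theta^{NE_N(\tau)}=4\big(1+\tau(\theta-1)\big)^N\le4e^{N\tau(\theta-1)}.
$$
Doob's maximal inequality in $n$ now gives
$$
P\Big\{\sup_{n\ge N}Y_n>\theta^{N\tau\theta}\Big\}\le\theta^{-N\tau\theta}\,\mathbb E Y_N\le4e^{-N\tau h(\theta)}. \tag{2.1}
$$
If $h(s)>x$, then, as $h(1)=0$, the equation $h(\theta)=x$ has a root strictly between $1$ and $s$. For this root $\theta^s>\theta^\theta$. By strict convexity $h=x$ has at most two roots, and summing (2.1) over the positive ones proves the lemma. ∎

**Proof of Theorem 1.** We first note that for each $\varepsilon>0$, almost surely,
$$
U_{1:n}>m_n:=n^{-1}(\log n)^{-1-\varepsilon}\quad\text{for all large }n. \tag{2.2}
$$
Indeed, $\sum m_i<\infty$, so almost surely $U_i>m_i\ge m_n$ for $i_0\le i\le n$, with some random $i_0$. The finitely many earlier $U_i$ also exceed $m_n$ eventually.

Fix $\rho>1$. For $j\ge2$ and $1\le i\le2j+2$, apply Lemma 1 with
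$$
N=\lceil\rho^j\rceil,\qquad\tau=\rho^{-i},\qquad x=2\rho^{1+i-j}\log j.
$$
The probabilities sum to at most $\sum_j8(2j+2)j^{-2\rho}<\infty$. So, almost surely, none of these events occurs once $j$ is large.

Given $n$ and $t\in[n^{-2},1)$, choose $j$ and $i$ with $\rho^j\le n<\rho^{j+1}$ and $\rho^{-i}\le t<\rho^{1-i}$. Then $1\le i\le2j+2$. Hence, for all large $n$ and all such $t$,
$$
nH(E_n(t),t)=nt\,h\big(E_n(t)/t\big)\le2\rho^3\log j=2\rho^3L_n+O(1). \tag{2.3}
$$

Now let $0<y<1$ and $u=V_n(y)$, so that $E_n(u-)\le y\le E_n(u)$. Convexity of $H(\cdot,u)$ gives
$$
H(y,u)\le\max\{H(E_n(u-),u),\ H(E_n(u),u)\}.
$$
By (2.2), $u\ge U_{1:n}>n^{-2}$ for large $n$. Thus (2.3), used as $t\uparrow u$ and at $t=u$, yields $n\eta_n\le2\rho^3L_n+O(1)$. Let $\rho\downarrow1$ along a sequence. ∎

## 3. The distance between the general and the uniform quantile process

**Theorem 2.** *Let $F$ be regular and satisfy* (1.1). *Then*
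$$
\limsup_{n\to\infty}\frac{n^{1/2}}{L_n}\sup_{\delta_n\le y\le1-\delta_n}|\Delta_n(y)|\le12\gamma3^\gamma\quad\text{a.s.} \tag{3.1}
$$
*If* (1.2) *also holds and $\gamma\le1$, then*
$$
\limsup_{n\to\infty}\frac{n^{1/2}}{L_n}\sup_{0<y<1}|\Delta_n(y)|\le38\quad\text{a.s.} \tag{3.2}
$$
*If* (1.2) *also holds and $\gamma>1$, then for every $\varepsilon>0$*
$$
\sup_{0<y<1}|\Delta_n(y)|=o\big(n^{-1/2}(\log n)^{(1+\varepsilon)(\gamma-1)}\big)\quad\text{a.s.} \tag{3.3}
$$

This contains Theorem A with all its constants. We have $12\gamma3^\gamma\le K$, and $38<90\le C$ when $\gamma<1$. When $\gamma\ge1$, the upper limit in the second part of Theorem A is in fact zero.

Write $\varphi=f\circ Q$, so that $Q'=1/\varphi$, and put
$$
R(y,u)=\varphi(y)\big(Q(u)-Q(y)\big)-(u-y)=\int_y^u\Big(\frac{\varphi(y)}{\varphi(t)}-1\Big)\,dt. \tag{3.4}
$$
Since $Q_n=Q\circ V_n$ almost surely, $\Delta_n(y)=n^{1/2}R(y,V_n(y))$.

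**Lemma 2.** *Let $F$ be regular and satisfy* (1.1). *For $0<y\le\frac12$ and $0<u<1$,*
$$
|R(y,u)|\le2\gamma\max\{1,Z^{\gamma-1},Z^{-\gamma-1}\}\,H(y,u),\qquad\text{where }\ Z=\frac{y(1-u)}{u(1-y)}. \tag{3.5}
$$

**Proof of Lemma 2.** Let $M$ denote the maximum in (3.5), and let
$$
z(t)=\frac{y(1-t)}{t(1-y)}=1+\frac{y/t-1}{1-y}.
$$
Condition (1.1) says that $|(\log\varphi)'(t)|\le\gamma/(t(1-t))=-\gamma(\log z)'(t)$. As $z(y)=1$, it follows that
$$
\varphi(y)/\varphi(t)\ \text{ lies between }\ z(t)^{-\gamma}\ \text{ and }\ z(t)^\gamma. \tag{3.6}
$$
For $t$ between $y$ and $u$, the number $z(t)$ lies between $1$ and $Z$. The mean value theorem therefore gives $|z(t)^{\pm\gamma}-1|\le\gamma M|z(t)-1|$. Since $z-1$ has constant sign on this interval, (3.4) yields
$$
|R(y,u)|\le\gamma M\int_u^y(z(t)-1)\,dt=\frac{\gamma M}{1-y}\,H(y,u)\le2\gamma M H(y,u).\qquad∎
$$

**Proof of Theorem 2.** It is enough to treat $y\le\frac12$. Indeed, replacing each $X_i$ by $-X_i$ preserves the hypotheses and turns $\Delta_n(y)$ into $-\Delta_n(1-y)$ whenever $ny$ is not an integer. The remaining points are covered by the left continuity of $\Delta_n$.

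Fix $\varepsilon>0$. We work on the event of probability one on which Theorem 1 holds and (2.2) holds with $\varepsilon/2$ in place of $\varepsilon$. Take $n$ large, so that in particular $\eta_n\le2.25L_n/n=0.09\,\delta_n$. Write $u=V_n(y)$.

(i) *Let $\delta_n\le y\le\frac12$.* The ratio $v=u/y$ satisfies
$$
v-1-\log v=H(y,u)/y\le0.09.
$$
The left side is convex in $v$, vanishes at $1$, and exceeds $0.094$ at both $\frac12$ and $\frac32$. Hence
$$
\tfrac12<V_n(y)/y<\tfrac32. \tag{3.7}
$$
Therefore $Z=1+(v^{-1}-1)/(1-y)$ lies in $(\frac13,3)$, and Lemma 2 gives $|R(y,u)|\le6\gamma3^\gamma\eta_n$. With Theorem 1, this proves (3.1).

(ii) *Let $u\le y<\delta_n$.* By (2.2),
$$
1\le Z\le2\delta_n/U_{1:n}\le50L_n(\log n)^{1+\varepsilon/2}.
$$
Lemma 2 gives
$$
|R(y,u)|\le2\gamma\,\eta_n\big(50L_n(\log n)^{1+\varepsilon/2}\big)^{\max\{\gamma-1,\,0\}}.
$$

(iii) *Let $y<\delta_n$ and $u>y$, and assume* (1.2). By (3.7), $u\le V_n(\delta_n)<\frac32\delta_n$. For large $n$ the function $\varphi$ is nondecreasing on $(0,\frac32\delta_n)$, so the integrand in (3.4) lies in $[-1,0]$. Thus
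$$
|R(y,u)|\le u<37.5\,L_n/n.
$$

If $\gamma\le1$, the three bounds, multiplied by $n/L_n$, have upper limits at most $36$, $4$ and $37.5$ respectively. Taking the largest proves (3.2). If $\gamma>1$, each of the three bounds is $o\big(n^{-1}(\log n)^{(1+\varepsilon)(\gamma-1)}\big)$, which proves (3.3). ∎

**Remark 2.** The normal and logistic laws satisfy (1.2), and for both the least admissible $\gamma$ in (1.1) is $1$. For them, (3.2) improves the rate in Theorem A by a factor $L_n$.

The order $n^{-1/2}L_n$ in (3.1) and (3.2) cannot be lowered unless $F$ is uniform on an interval. For fixed $y$, the law of the iterated logarithm for a sample quantile (Bahadur (1966)) states that $\limsup_n u_n^2(y)/L_n=2y(1-y)$ a.s. Expanding $Q$ to second order at $y$ then gives
$$
\limsup_{n\to\infty}\frac{n^{1/2}}{L_n}|\Delta_n(y)|=y(1-y)\frac{|f'(Q(y))|}{f^2(Q(y))}\quad\text{a.s.}
$$

## 4. Gaussian approximations of the general quantile process

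The proof of Theorem A is complete. We close with its principal application, deduced as in Csörgő and Révész (1978, Theorem 6) from an earlier result on the uniform process. The probability space is assumed to carry a sequence of independent Wiener processes that is independent of the $X_i$.

A Brownian bridge is a centered continuous Gaussian process with covariance $y\wedge y'-yy'$. A Kiefer process $\mathcal K(y,t)$ is one with covariance $(t\wedge t')(y\wedge y'-yy')$.

**Theorem B** (Csörgő and Révész (1975)). *There are Brownian bridges $B_n$ and a Kiefer process $\mathcal K$ such that, almost surely,*
$$
\sup_{0<y<1}|u_n(y)-B_n(y)|=O(n^{-1/2}\log n), \tag{4.1}
$$
$$
\sup_{0<y<1}|n^{1/2}u_n(y)-\mathcal K(y,n)|=O\big((nL_n)^{1/4}(\log n)^{1/2}\big). \tag{4.2}
$$

**Theorem 3.** *Let $F$ be regular and satisfy* (1.1). *Then* (4.1) *and* (4.2) *hold with $f(Q(y))q_n(y)$ in place of $u_n(y)$ when the suprema are taken over $[\delta_n,1-\delta_n]$.*

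*If* (1.2) *also holds, the suprema may be taken over $(0,1)$, provided that for $\gamma\ge2$ the right side of* (4.1) *is replaced by $O\big(n^{-1/2}(\log n)^{(1+\varepsilon)(\gamma-1)}\big)$, with $\varepsilon>0$ arbitrary.*

**Proof.** We have $f(Q)q_n=u_n+\Delta_n$, so we add the bounds of Theorem 2 to those of Theorem B. For $1<\gamma<2$, choose $\varepsilon$ in (3.3) so that $(1+\varepsilon)(\gamma-1)\le1$. On the relevant interval, $n^{1/2}\sup|\Delta_n|$ is in every case eventually bounded by a power of $\log n$, and so is negligible in (4.2). ∎
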